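# Optimal Aggregation in Ordinal Peer Grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal peer grading, each of $n$ students ranks a bundle of $k$ exam papers, and the partial rankings are merged into one. Caragiannis, Krimpas and Voudouris (2015) asked how to distribute and aggregate the papers so that the outcome is as close as possible to the truth. They proved that, with perfect graders, Borda's rule misorders an $O(1/k)$ fraction of the pairs. We determine the optimal fraction up to constant factors. For Mallows graders with spread $\beta\le 1$ it is $\Theta(\min\{1,\ \beta^{-1}k^{-3/2},\ \beta^{-2}k^{-2}\})$, and for all better Mallows graders, including perfect ones, it is $\Theta(1/k^2)$. We also give a polynomial-time rule with error $O(1/k^2)$ on every near-Ramanujan bundle graph, for arbitrary graders who have a constant advantage on each pair. Both upper bounds apply a neighbor-counting argument of Fotakis, Kalavasis and Stavropoulos (2021) at all scales.

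## 1 Introduction

A course with tens of thousands of students cannot have its essays and proofs graded by staff. A common remedy is to let the students grade one another. Since untrained graders are poorly calibrated, they are often asked only to *rank* a few papers (Shah et al., 2013; Raman and Joachims, 2014).

Caragiannis et al. (2015) formalized the resulting problem: choose the bundles and the aggregation rule so as to recover as many pairwise relations of the true ranking as possible. For graders who never err, they showed that Borda's rule misorders an $O(1/\sqrt k)$ fraction of the pairs. The bound improves to $O(1/k)$ if no two papers meet twice. Later they showed that, for such graders, Borda is optimal among the rules that judge a paper only by the positions it receives. They also reported that they could not extend the original analysis to any other rule (Caragiannis et al., 2016).

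To our knowledge, $O(1/k)$ has remained the best guarantee, no lower bound matches it, and no rate in $k$ is known for graders who make mistakes. We settle the problem for perfect and for Mallows graders. Our starting point is that a Mallows grader draws a sample from the *selective Mallows model* of Fotakis et al. (2021).

### 1.1 The Peer Grading Model

Let $2\le k<n$. A *bundle graph* is a sequence $(S_1,\dots,S_n)$ of $k$-subsets of $[n]$ in which every element lies in exactly $k$ sets. The papers are assigned to the elements of $[n]$ uniformly at random, so the true ranking $\pi_0$ is a uniformly random permutation. The grader of $S_b$ reports a ranking $\pi_b$ of $S_b$. A *rule* maps the reports to a ranking $\hat\pi$ of $[n]$. Its *error* is
$$\mathbb E\,[d_{KT}(\hat\pi,\pi_0)]\Big/\binom n2,$$
where $d_{KT}$ counts the pairs that two rankings order differently. Given $\pi_0$, the reports are independent. We consider two kinds of graders.

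- *Mallows graders* with spread $\beta\in(0,\infty]$ report $\pi_b$ with probability proportional to $\exp(-\beta\, d_{KT}(\pi_0|_{S_b},\pi_b))$. Perfect graders have $\beta=\infty$.
- *$\lambda$-reliable graders*, for $\lambda\in(0,1]$, order each pair of their bundle correctly with probability at least $(1+\lambda)/2$, given $\pi_0$. Their mistakes may depend on the papers and may be arbitrarily correlated within a bundle.

Mallows graders are $\tanh(\beta/2)$-reliable. Which student receives which bundle matters only in Section 4.2.

Let $W_{uv}$ count the bundles containing both $u$ and $v$, with $W_{uu}=0$. Every row of $W$ sums to $m=k(k-1)$. Let $\rho=m/(n-1)$, and obtain $D$ from $W$ by subtracting $\rho$ from each off-diagonal entry. We describe a bundle graph by
$$\mu=\frac{\|D\|_{\rm op}}{m},\qquad \chi=\frac1{nm^2}\sum_{u,v}W_{uv}^2 .$$
Small $\mu$ means good expansion. We have $\chi\ge1/m$, with equality exactly when no two papers meet twice. Since $\|W\|_F^2=\|D\|_F^2+\rho^2n(n-1)$, we also have
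$$\frac1{n-1}\le\chi\le\mu^2+\frac1{n-1}. \tag{1}$$

### 1.2 Contribution

Put $\bar\beta=\min\{\beta,1\}$ and
$$\varepsilon^\star=\min\Big\{1,\ \frac1{\bar\beta k^{3/2}},\ \frac1{\bar\beta^2k^2}\Big\}.$$
For $n\ge 8k^2$ divisible by $k$, we show that the least error over all bundle graphs and all rules is $\Theta(\varepsilon^\star)$ (Theorems 2.1 and 2.2). Thus graders with any constant spread already permit the square of the best error previously guaranteed for perfect graders. The middle term, which is the smallest for $k^{-3/2}<\beta<k^{-1/2}$, arises because papers far apart in a bundle are rarely swapped.

We then drop both the random bundles and the Mallows assumption. The analysis of Caragiannis et al. (2015) bounds Borda's error by $O(\sqrt\chi)$ for perfect graders. Theorem 3.1 gives error $O_\lambda(\chi)$ in polynomial time, for any $\lambda$-reliable graders and any bundle graph with small enough $\mu$. Some condition of this kind is necessary (Remark 3.1). Section 4 applies the theorem to near-Ramanujan graphs and to classes in which better students grade better.

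The results of Fotakis et al. (2021) require every pair to appear in some sample, which is impossible once $n>k^2$. We use their method instead. It rests on a count: in any one ranking, at most $2L$ alternatives lie within $L$ places of a given one. One can therefore give up on close pairs, decide the others by majority, and read off positions from numbers of defeats. We repeat this at every dyadic scale. In Section 2 we apply the count to the current estimate. In Section 3 we apply it to the solution of a semidefinite program, for which it remains valid.

Our results concern rates. The constants are large, and the dependence on $\lambda$ in Theorem 3.1 is not optimized. The main text gives proof sketches, and the appendices give full proofs.

**Notation.** We write $z_+=\max\{z,0\}$. The notation $O_\lambda$ hides factors polynomial in $1/\lambda$, and all other implied constants are absolute. Let $Y_{uv}$ be the number of reports that put $u$ before $v$, minus the number that put $v$ before $u$. In the analysis, the letters $i,j$ name papers by their true ranks. For a ranking $\sigma$ and $x\ge0$, let
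$$\Phi_x(\sigma)=\sum_i(|\sigma(i)-i|-x)_+ .$$
By Diaconis and Graham (1977), $d_{KT}(\sigma,\pi_0)\le\Phi_0(\sigma)$.

### 1.3 Related Work

Caragiannis (2017) surveys peer grading. Raman and Joachims (2014) fit Mallows and other models to graded bundles and evaluate them empirically. Hajek et al. (2014) obtain minimax rates for estimating cardinal scores from partial rankings.

Closest in technique is the literature on noisy sorting from *independent* pairwise comparisons, begun by Braverman and Mossel (2008). Mao, Weed and Rigollet (2018) found its minimax rate for randomly sampled pairs. They also gave a multistage algorithm that comes within logarithmic factors when all pairs are equally noisy. Algorithm 1 borrows their use of fresh data and shrinking windows. It compares partial sums over a common set of opponents, as Mao, Pananjady and Wainwright (2018) do. For a fixed $d$-regular comparison graph with randomly assigned items, Pananjady et al. (2020) obtain error $O(1/\sqrt d)$, the analogue of Borda's $O(1/k)$.

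Our semidefinite program is a standard relaxation of quadratic assignment (Zhao et al., 1998). Makarychev et al. (2013) studied approximation algorithms for semi-random feedback arc set. We control noise through Grothendieck's inequality as Guédon and Vershynin (2016) do, and we treat random submatrices by symmetrization in the spirit of Rudelson and Vershynin (2007).

## 2 Aggregating the Rankings of Mallows Graders

**Positional Estimator.** Suppose that a winner has been declared for every pair. The positional estimator, PosEst, sorts the papers by increasing number of defeats and breaks ties arbitrarily. The next lemma is an averaged form of the approximation property in Fotakis et al. (2021). Its rearrangement step is as in Coppersmith et al. (2010).

**Lemma 2.1.** *Let $x\ge0$. If $B$ pairs $i<j$ with $j-i>x/4$ have the wrong winner, then the output $\sigma$ of PosEst satisfies $\Phi_x(\sigma)\le4B$.*

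*Proof.* Let $s_i$ be one plus the number of defeats of $i$, and let $f(z)=(|z|-x/2)_+$. Paper $i$ has at most $x/2$ neighbors within distance $x/4$, so $\sum_if(i-s_i)\le2B$. Since $f$ is convex, sorting minimizes $\sum_if(\sigma(i)-s_i)$ over all permutations, so this sum is also at most $2B$. Finally, $(|\sigma(i)-i|-x)_+\le f(\sigma(i)-s_i)+f(i-s_i)$. ∎

**Local Comparisons.** Let $k$ divide $n$. Form the bundle graph from $k$ independent uniformly random partitions of $[n]$ into $k$-sets, which we call *rounds*. All rounds are graded at once. Most pairs never meet, so we compare two papers by their results against the same nearby opponents. Below, $a_0$ is a large absolute constant, and ties are broken arbitrarily.

> **Algorithm 1** (iterated positional estimator, given $\beta$)
>
> Start from any ranking $\sigma$. For each $a\in\{a_0,2a_0,4a_0,\dots\}$ with $a\varepsilon^\star<1$, in decreasing order, run the following stage with $x=a\varepsilon^\star n$.
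>
> 1. Take $\lceil a^{1/8}\rceil$ disjoint groups of $\lceil ka^{-1/4}\rceil$ unused rounds each.
> 2. If $|\sigma(u)-\sigma(v)|>8x$, the winner of $\{u,v\}$ is the paper that $\sigma$ ranks first.
> 3. Otherwise, let $R$ consist of the other papers that $\sigma$ puts within $8x$ places of $u$ or of $v$. Each group votes for whichever of $u,v$ has more wins minus losses against $R$ in its rounds. The majority picks the winner.
> 4. Replace $\sigma$ by the output of PosEst.
>
> Return $\sigma$.

**Optimal Error.** We first bound the error of this rule.

**Theorem 2.1.** *Let $n\ge k^2$ be a multiple of $k$, and let $\beta\in(0,\infty]$. With the above bundles and Mallows graders, Algorithm 1 runs in polynomial time and has error $O(\varepsilon^\star)$.*

*Proof sketch.* Let $i<j$. Every opponent in $R$ weakly favors $i$ over $j$ in expectation, and those between $i$ and $j$ favor $i$ by a definite margin. Hence a pair at distance of order $x$ is decided correctly with high probability, unless it is near papers that are already badly placed. Counting neighbors bounds the number of such pairs. So each stage halves the tolerance $x$ and multiplies the inherited excess by a constant. The failure probabilities of the earlier stages are small enough to absorb these constants. Appendix A has the full proof. ∎

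No other bundle graph or rule does better by more than a constant factor.

**Theorem 2.2.** *Let $n\ge8k^2$ and $\beta\in(0,\infty]$. With Mallows graders, every rule has error at least $\varepsilon^\star/64$ on every bundle graph.*

*Proof sketch.* Exchange two papers whose true ranks differ by at most $\varepsilon^\star n/8$. On average, this changes the distribution of the reports by at most $1/2$ in total variation. So each such pair is misordered with probability at least $1/4$. Appendix B has the full proof. ∎

## 3 Handling Fixed Bundle Graphs and Unknown Graders

Algorithm 1 needs fresh random rounds. It also needs a better paper to fare at least as well against every opponent, which reliable graders do not guarantee. We therefore obtain the pairwise winners in another way.

**Pseudo-rankings.** A *pseudo-ranking* is a positive semidefinite matrix $P$ with nonnegative entries, indexed by (paper, position) pairs, such that for all $u,v,s,t$,
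$$\sum_{s'}P_{us',us'}=1,\qquad\sum_{t'}P_{us,vt'}=P_{us,us},\qquad\sum_{v'}P_{us,v't}=P_{us,us}.$$
Every ranking gives such a matrix. We write $\widetilde\Pr[\sigma_u=s,\sigma_v=t]$ for $P_{us,vt}$. For $u\ne v$, this is a probability distribution on pairs of distinct positions, and these distributions have consistent marginals. The last constraint is the neighbor count: for every set $Q$ of positions,
$$\sum_v\widetilde\Pr[\sigma_u=s,\ \sigma_v\in Q]=|Q|\cdot\widetilde\Pr[\sigma_u=s]. \tag{2}$$

> **Algorithm 2** (positional estimator of a pseudo-ranking)
>
> 1. Find a pseudo-ranking that maximizes $\sum_{u\ne v}Y_{uv}\widetilde\Pr[\sigma_u<\sigma_v]$ up to an additive $1$.
> 2. Declare $u$ the winner over $v$ if $\widetilde\Pr[\sigma_u<\sigma_v]>1/2$, breaking ties arbitrarily.
> 3. Return the output of PosEst.

The algorithm uses no information about the graders.

**Theorem 3.1.** *Algorithm 2 runs in polynomial time. There is an absolute constant $c>0$ such that, for $\lambda$-reliable graders and every bundle graph with $\mu\le c\lambda^{18}$, its error is $O_\lambda(\chi)$. If an adversary afterwards alters $M$ of the reported pairwise comparisons, the bound grows by $O(\mathbb E[M]/(\lambda nk^2))$.*

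*Proof sketch.* Group the pairs by true distance, and round positions to a grid somewhat finer than that distance. By (2), the rounding leaves few pairs undecided. What remains is a bounded number of bilinear forms on each block of papers. Grothendieck's inequality bounds them by a small multiple of the total displacement, plus an excess that depends only on the data. Since the papers are assigned at random, each block is a random submatrix. Its expected excess reduces to the overshoot of a random walk, and these overshoots are summable over all scales. Appendix C has the full proof. ∎

**Remark 3.1.** The hypothesis on $\mu$ cannot be dropped. Pananjady et al. (2020) make a similar observation for disjoint cliques. Take two or more disjoint copies of a bundle graph on $h$ papers, with perfect graders. Given the reports, the interleaving of any two copies is uniform. The $i$-th paper of one copy precedes the $j$-th of another exactly when at least $i$ of the first $i+j-1$ papers of the interleaving come from the former. Let $h/4\le i\le3h/4$ and $|i-j|\le\sqrt h$, with $h$ large. By the hypergeometric central limit theorem, this event has probability bounded away from $0$ and $1$. So every rule has error $\Omega(1/\sqrt h)$. For copies of a projective plane, $h=k^2-k+1$, and the error is $\Omega(1/k)$ although $\chi=1/m$.

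## 4 Applications

### 4.1 Choosing the Bundle Graph

Let $A$ be the incidence matrix of papers and bundles. Call the bundle graph *near-Ramanujan* if the second singular value of $A$ is $O(\sqrt k)$. For $k\le\sqrt n$, the neighborhoods of a uniformly random $k$-regular graph have this property with high probability (Cook et al., 2018).

**Corollary 4.1.** *With $\lambda$-reliable graders, Algorithm 2 has error $O_\lambda(\mu^2+1/n)$ on every bundle graph. Its error is $O_\lambda(1/k^2)$ in each of the following cases:*

1. *the graph is near-Ramanujan and $n\ge k^2$;*
2. *no two papers meet twice and $\mu\le c\lambda^{18}$.*

*Proof.* The first claim is trivial if $\mu>c\lambda^{18}$, and otherwise follows from Theorem 3.1 and (1). In case 1, $W=AA^\top-k\,\mathrm{Id}$ and $\rho\le k$ give $\mu=O(1/k)$. In case 2, $\chi=1/m$. ∎

### 4.2 Graders of Unequal Skill

Caragiannis et al. (2016) simulate the following model. Each student has an independent quality $q$, uniform in $[1/2,1]$. The true ranking sorts the students by quality, and a student of quality $q$ is a Mallows grader with $e^{-\beta}=(1-q)/q$. No student may grade her own paper.

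**Corollary 4.2.** *In this model, on a near-Ramanujan bundle graph with $n\ge k^3$, the bundles can be handed out so that Algorithm 2 has error $O(1/k^2)$.*

*Proof.* First give bundle $b$ to student $b$. Since the papers are assigned at random, $\pi_0$ is independent of the graders' qualities. A grader of quality $q$ orders each pair correctly with probability at least $q$. So these reports would be independent given $\pi_0$, and $\frac12$-reliable.

In expectation, $k$ students hold their own paper. Each of them can exchange bundles with another student so that neither holds her own paper, since at most $2k<n$ partners are unsuitable. This alters $O(k^3)$ comparisons in expectation. For large $k$, Theorem 3.1 gives error $O(1/k^2+k/n)=O(1/k^2)$. For bounded $k$ the claim is trivial. ∎

## Appendix A. Proof of Theorem 2.1

If there is no stage, then $\varepsilon^\star\ge1/a_0$ and the claim is trivial. Otherwise $\varepsilon^\star<1$. Take $a_0\ge16$. Since $\varepsilon^\star\ge1/k^2$ and $n\ge k^2$, every stage has $16\le a<k^2$ and $16\le x<n$. A stage uses at most $4ka^{-1/8}$ rounds, so $k$ rounds suffice in total when $a_0$ is large.

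Under a Mallows distribution, two items at distance $d$ in the central ranking appear in the correct order with probability
$$\frac{d+1}{1-e^{-\beta(d+1)}}-\frac{d}{1-e^{-\beta d}}$$
(Mallows, 1957; see also Busa-Fekete et al., 2014). Write this as $(1+\varphi(d))/2$. Then
$$\varphi(d)=\int_d^{d+1}\psi'(\beta t/2)\,dt,\qquad\text{where }\psi(y)=y\coth y.$$
The function $\psi$ is convex, with $\psi'(y)\sim2y/3$ at $0$ and $\psi'(y)\to1$ at infinity. Hence $\varphi$ is nondecreasing and $\varphi(d)=\Omega(\min\{1,\bar\beta d\})$. Both facts also hold for $\beta=\infty$, where $\varphi=1$.

Fix a stage, and condition on $\pi_0$ and on the stage's input $\sigma$. The rounds used in the stage remain independent and uniform.

**Lemma A.1.** *Suppose that a pair $i<j$ with $j-i>x/4$ is decided in step 3, and that its set $R$ contains at least $x/16$ papers between $i$ and $j$. Then the wrong winner is declared with probability at most $\exp(-a^{1/8}/8)$.*

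*Proof.* Put $\kappa=kx/n$ and $\gamma=\min\{1,\bar\beta(1+\kappa)\}$. Consider one round. Two papers share a bundle with probability $\frac{k-1}{n-1}\in[\frac k{2n},\frac kn]$. If they do, and their true distance is $d$, then their distance within the bundle is $1+H_d$. Here $H_d$ is hypergeometric with mean $(k-2)(d-1)/(n-2)$. For $d\ge1$, let $G(d)=\mathbb E\varphi(1+H_d)$ and $G(-d)=-G(d)$. Then $G$ is nondecreasing.

For $d=\lceil x/8\rceil$ we have $\mathbb EH_d\ge\kappa/48$ and $\operatorname{Var}H_d\le\mathbb EH_d$. By the Paley–Zygmund inequality, $1+H_d$ is at least half its mean with probability at least $1/8$. So $G(\lceil x/8\rceil)=\Omega(\gamma)$.

Let $U$ be the net number of wins of $i$ against $R$ in this round, minus that of $j$. Then
$$\mathbb EU=\frac{k-1}{n-1}\sum_{z\in R}\big(G(z-i)-G(z-j)\big).$$
Every term is nonnegative, and each $z$ between $i$ and $j$ contributes at least $G(\lceil x/8\rceil)$. Thus $\mathbb EU=\Omega(\kappa\gamma)$. Since $|R|\le24x$, the variable $|U|$ is at most the sum of two hypergeometric variables, each of mean at most $24\kappa$. Thus $\mathbb EU^2=O(\kappa+\kappa^2)$.

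We claim that
$$\frac{k\kappa\gamma^2}{1+\kappa}\ge\frac{\sqrt a}2 .$$
Note that $a=\kappa/(k\varepsilon^\star)=\max\{\bar\beta\kappa\sqrt k,\ \bar\beta^2k\kappa\}$. If $\gamma<1$, the left side equals $\bar\beta^2k\kappa+(\bar\beta\kappa\sqrt k)^2\ge a$. If $\gamma=1$, it is at least $\min\{k,k\kappa\}/2$, and we have $k\ge\sqrt a$ and $k\kappa\ge a$.

By Chebyshev's inequality, a group fails to vote for $i$ with probability at most
$$\frac{\mathbb EU^2}{ka^{-1/4}(\mathbb EU)^2}=O(a^{-1/4}).$$
This is at most $1/4$ for large $a_0$. Hoeffding's inequality over the groups completes the proof. ∎

**Lemma A.2.** *For an absolute constant $C$, the output $\sigma'$ of the stage satisfies*
$$\mathbb E\,\Phi_x(\sigma')\le C\,\Phi_{2x}(\sigma)+32nx\exp(-a^{1/8}/8).$$

*Proof.* Write $\Phi=\Phi_{2x}(\sigma)$ and $e_i=|\sigma(i)-i|$. Call $i$ *bad* if $e_i>4x$, and *good* otherwise. Then $\sum_{i\text{ bad}}e_i\le2\Phi$, and there are at most $\Phi/(2x)$ bad papers. We split the wrongly decided pairs $i<j$ with $j-i>x/4$ into four classes.

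1. *Pairs decided in step 2.* Here $e_i+e_j>8x+(j-i)$. The endpoint with the larger displacement $e$ is bad, and the other endpoint is within true distance $2e$ of it. There are at most $\sum_{i\text{ bad}}4e_i\le8\Phi$ such pairs.
2. *Pairs decided in step 3 with a bad endpoint.* A paper has at most $16x$ neighbors within $8x$ places in $\sigma$. So there are at most $8\Phi$ such pairs.
3. *Pairs decided in step 3 with good endpoints and at least $x/16$ bad papers between them.* Here $j-i\le16x$, so a bad paper lies between the endpoints of at most $(16x)^2$ such pairs. By double counting, there are at most $2048\Phi$ of them.
4. *The remaining pairs.* At least $x/8$ papers lie between $i$ and $j$, so at least $x/16$ good ones do. Each such good paper $z$ has $\sigma(i)-8x\le\sigma(z)\le\sigma(j)+8x$, and so belongs to $R$. Hence Lemma A.1 applies. At most $8xn$ pairs are decided in step 3, so the expected size of this class is at most $8xn\exp(-a^{1/8}/8)$.

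Now apply Lemma 2.1. ∎

The first stage has $2x\ge n$, so its input has $\Phi_{2x}=0$. Let $x_0=a_0\varepsilon^\star n$. Unrolling Lemma A.2, the final ranking satisfies
$$\mathbb E\,\Phi_{x_0}(\hat\pi)\le32nx_0\sum_{s\ge0}(2C)^s\exp\big(-(2^sa_0)^{1/8}/8\big)=O(nx_0).$$
Since $d_{KT}(\hat\pi,\pi_0)\le nx_0+\Phi_{x_0}(\hat\pi)$, the error is $O(\varepsilon^\star)$. ∎

## Appendix B. Proof of Theorem 2.2

Fix ranks $i<j$ with $j-i\le\varepsilon^\star n/8$. Let $u,v$ be the elements of $[n]$ with these ranks, and obtain $\pi_0'$ from $\pi_0$ by exchanging them. Let $\mathrm{TV}$ be the total variation distance between the distributions of the reports under $\pi_0$ and under $\pi_0'$. Any output orders $\{u,v\}$ correctly for exactly one of the two rankings. The map $\pi_0\mapsto\pi_0'$ is a bijection and $\pi_0$ is uniform. So the rule misorders ranks $i,j$ with probability at least $(1-\mathbb E\,\mathrm{TV})/2$.

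Let $\Delta_b$ count the pairs of $S_b$ that $\pi_0$ and $\pi_0'$ order differently. Each such pair consists of $u$ and a paper with rank in $(i,j]$, or of $v$ and a paper with rank in $[i,j)$. In each of the $k$ bundles containing $u$, the number of pairs of the first kind is hypergeometric with mean
$$\eta=\frac{(k-1)(j-i)}{n-1}\le\frac{k\varepsilon^\star}8 .$$
The same holds for $v$ and the second kind. Therefore
$$\mathbb E\sum_b\Delta_b\le2k\eta,\qquad\mathbb E\sum_b\Delta_b^2\le4k(\eta+\eta^2).$$

Suppose that $\beta\ge1$, so that $\varepsilon^\star=1/k^2$. The two distributions coincide when all $\Delta_b$ vanish. Hence $\mathbb E\,\mathrm{TV}\le2k\eta\le1/4$.

Suppose that $\beta<1$. The normalizing constant of a Mallows distribution does not depend on its center. So the log-likelihood ratio $\Lambda_b$ of report $b$ satisfies $|\Lambda_b|\le\beta\Delta_b$. Given $\pi_0$, we have $\mathbb Ee^{-\Lambda_b}=1$, so Hoeffding's lemma bounds the Kullback–Leibler divergence $\mathbb E\Lambda_b$ by $\beta^2\Delta_b^2/2$. The inequalities of Pinsker and Jensen give
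$$(\mathbb E\,\mathrm{TV})^2\le\beta^2k(\eta+\eta^2)\le\frac{\beta^2k^2\varepsilon^\star}8+\frac{\beta^2k^3(\varepsilon^\star)^2}{64}\le\frac9{64}.$$

In both cases the pair is misordered with probability at least $1/4$. Since $\varepsilon^\star n\ge8$, there are at least $\frac n2\lfloor\varepsilon^\star n/8\rfloor\ge\varepsilon^\star n^2/32$ such pairs. So the error is at least $\varepsilon^\star/64$. ∎

## Appendix C. Proof of Theorem 3.1

We use the following standard facts. All maxima are over finite sets, the $\epsilon_t$ are independent uniform signs, and $h$ is any deterministic function.

- **(F1)** The expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963; Gross and Nesme, 2010).
- **(F2)** *Symmetrization.* For independent random functions $f_t$, we have $\mathbb E\max[\sum_t(f_t-\mathbb Ef_t)-h]\le\mathbb E\max[2\sum_t\epsilon_tf_t-h]$.
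- **(F3)** *Contraction.* For fixed functions $f_t$ and a 1-Lipschitz $\psi$, we have $\mathbb E\max[\sum_t\epsilon_t\psi(f_t)-h]\le\mathbb E\max[\sum_t\epsilon_tf_t-h]$ (Meir and Zhang, 2003).
- **(F4)** *Sudakov–Fernique.* Let two Gaussian processes have the same means. If each increment of the first has at most the variance of the corresponding increment of the second, then the expected maximum of the first is at most that of the second (Adler and Taylor, 2007).
- **(F5)** Let $T_w$ be a random walk with i.i.d. steps of mean $0$ and variance $s^2$, and let $a>0$. Then $\sum_{w\ge1}\frac1w\mathbb E(T_w-aw)_+=\mathbb E\sup_{w\ge0}(T_w-aw)\le s^2/(2a)$ (Spitzer, 1956; Kingman, 1962).
- **(F6)** *Grothendieck.* For vectors $\mathbf u_i,\mathbf v_j$ of norm at most $1$, we have $|\sum Z_{ij}\langle\mathbf u_i,\mathbf v_j\rangle|\le2\max x^\top Zy$, where $x,y$ range over sign vectors.

**Running time.** The constraints force $P_{us,ut}=0$ for $s\ne t$ and $P_{us,vs}=0$ for $u\ne v$. They also force the range of $P$ to lie in the span of the permutation matrices. The average of all rankings has all its other entries at least $1/n^2$, and its eigenvalues on that span are at least $1/n$. So it is a relative interior point with inverse-polynomial clearance, and the ellipsoid method performs step 1 in polynomial time.

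### C.1 A deterministic inequality

Index $W$, $D$ and $Y$ by true ranks, and let $N=Y-\mathbb E[Y\mid\pi_0]$. Here $Y$ refers to the unaltered reports. For $i<j$ we have
$$Y_{ij}\ge\lambda W_{ij}+N_{ij},\qquad|Y_{ij}|\le W_{ij},\qquad|N_{ij}|\le2W_{ij}.$$
For the computed pseudo-ranking, define
$$p_{ij}=\widetilde\Pr[\sigma_i>\sigma_j],\qquad K=\sum_{i<j}p_{ij},\qquad F=\sum_{i,s}|s-i|\,\widetilde\Pr[\sigma_i=s].$$
The true ranking is feasible, and each altered comparison changes one $Y_{ij}$ with $i<j$ by at most $2$. Hence
$$\sum_{i<j}Y_{ij}p_{ij}\le1+2M. \tag{3}$$

**Lemma C.1.** *We have $d_{KT}(\hat\pi,\pi_0)\le8K$ and $F\le2K$.*

*Proof.* At most $2K$ pairs get the wrong winner, so Lemma 2.1 with $x=0$ gives the first claim. By (2) with $Q=\{1,\dots,s-1\}$,
$$(s-i)\widetilde\Pr[\sigma_i=s]=\sum_{j>i}\widetilde\Pr[\sigma_i=s,\sigma_j<s]-\sum_{j<i}\widetilde\Pr[\sigma_i=s,\sigma_j>s].$$
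Take absolute values and sum over $i$ and $s$. ∎

From now on, $w$ ranges over powers of two. For every $y>0$, summing a geometric series gives
$$\sum_ww\sum_i\widetilde\Pr[\,|\sigma_i-i|\ge yw\,]\le2F/y. \tag{4}$$

**Blocks.** Let $L=\lceil1000/\lambda\rceil$, $\theta=c_1\lambda^6$ and $\delta=\theta^3$, where $c_1\le1/4$ is a small absolute constant. We take $c=c_1^3/2$, so the hypothesis of the theorem reads $\mu\le\delta/2$.

At scale $w$, divide $[n]$ into *cells* according to the index $\lceil i/w\rceil$. For $i<j$, let $d_w=\lceil j/w\rceil-\lceil i/w\rceil$. Then $d_{2w}\in\{\lfloor d_w/2\rfloor,\lceil d_w/2\rceil\}$. Call the pair *near* if $j-i<L$. Every other pair has a unique scale $w$ with $d_w\ge L>d_{2w}$, and this condition depends only on its two cells at that scale.

So the pairs that are not near split into *blocks* $I\times I'$, where $I$ and $I'$ are cells of some scale $w<n/L$ whose indices differ by a number in $[L,2L)$. At each scale, a cell lies in at most $2L$ blocks, and there are at most $Ln/w$ blocks. We always have $|I|=w$ and $|I'|\le w$.

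**Excess.** For a matrix $Z$, let
$$\Psi_{a,b}(Z)=\max_{x,y}\big[x^\top Zy-a\|x\|_1-b\|y\|_1\big]\ \ge0,$$
where the entries of $x$ and $y$ lie in $\{-1,0,1\}$. For a block of scale $w$, put $\tau=\delta\rho w$ and
$$X(Z)=\sum_{i\in I}\Big(\Big|\sum_{j\in I'}Z_{ij}\Big|-\tau\Big)_++\sum_{j\in I'}\Big(\Big|\sum_{i\in I}Z_{ij}\Big|-\tau\Big)_++\Psi_{\tau,\tau}(Z_{I\times I'}).$$
The *excess* of the block is $X=X(D)+X(N)$.

**Labels.** Fix a block. For each $i\in I\cup I'$, we partition the positions into $O(L^2)$ *labels*:

- the *home* label is the cell of $i$ together with the adjacent cells;
- the *remote* label is the union of the cells whose index differs from that of $I$ by more than $L^2$;
- each remaining cell is a label by itself.

This partition depends only on whether $i$ lies in $I$ or in $I'$. Denote the two home labels by $H$ and $H'$. Let $\alpha_i=\widetilde\Pr[|\sigma_i-i|\ge w]$ and $\alpha=\sum_{i\in I\cup I'}\alpha_i$. The probability that $\sigma_i$ is not home is at most $\alpha_i$.

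**Lemma C.2.** *Let $f$ map pairs of labels to $\{0,1\}$, with $f(H,H')=0$. Let $f_{ij}$ be the expected value of $f$ at the labels of $(\sigma_i,\sigma_j)$. Then, for $Z\in\{D,N\}$,*
$$\Big|\sum_{I\times I'}Z_{ij}f_{ij}\Big|=O(L^4)\,(\theta\rho w\alpha+X).$$

*Proof.* Write $f(Q,Q')=f(Q,H')+f(H,Q')+g(Q,Q')$. Then $|g|\le2$, and $g$ vanishes if either label is home. The first two terms weight the row and column sums of $Z$ by numbers in $[0,\alpha_i]$. Together they contribute at most $\tau\alpha+X$.

It remains to show, for each pair $(Q,Q')$ of non-home labels, that
$$\Big|\sum_{I\times I'} Z_{ij}\widetilde\Pr[\sigma_i\in Q,\sigma_j\in Q']\Big|=O(\theta\rho w\alpha+X).$$
Summing Gram vectors of $P$ over $Q$ and over $Q'$ writes this probability as $\langle\mathbf u_i,\mathbf v_j\rangle$, where
$$\|\mathbf u_i\|^2=\widetilde\Pr[\sigma_i\in Q]\le\alpha_i,\qquad\|\mathbf v_j\|^2=\widetilde\Pr[\sigma_j\in Q']\le\alpha_j .$$
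Moreover, $0\le\langle\mathbf u_i,\mathbf v_j\rangle\le\min\{\|\mathbf u_i\|^2,\|\mathbf v_j\|^2\}$. For integers $a\ge0$, let $I_a=\{i\in I:\theta^{a+1}<\|\mathbf u_i\|^2\le\theta^a\}$, and define $I'_b$ likewise.

On $I_a\times I'_b$ with $|a-b|\ge2$, we have $\langle\mathbf u_i,\mathbf v_j\rangle\le\theta(\alpha_i+\alpha_j)$. Since $|N_{ij}|\le2W_{ij}$ and $|D_{ij}|\le W_{ij}+\rho$,
$$\sum_{j\in I'}|Z_{ij}|\le4\rho w+2\Big(\Big|\sum_{j\in I'}D_{ij}\Big|-\tau\Big)_+ ,$$
and similarly for columns. So all these pairs contribute at most $\theta(4\rho w\alpha+2X)$.

On $I_a\times I'_b$ with $|a-b|\le1$, fact (F6) bounds the contribution by
$$2\theta^{(a+b)/2}\big(\tau|I_a|+\tau|I'_b|+X\big).$$
Here $\theta^{(a+b)/2}\le\theta^{-3/2}\alpha_i$ for every $i\in I_a\cup I'_b$. Summing over such $a,b$ gives $O(\theta^{-3/2}\tau\alpha+X)$. Finally, $\theta^{-3/2}\tau\le\theta\rho w$. ∎

**Lemma C.3.** *If $c_1$ is small enough, then*
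$$\frac{\lambda\rho}2K\le1+2M+\sum_{\rm near}(\rho+W_{ij})+O(L^4)\sum_{\rm blocks}X.$$

*Proof.* Call a pair of labels *unclear* if one of them is remote or if they intersect. Otherwise they are disjoint intervals, and they determine the order of $\sigma_i$ and $\sigma_j$. Let $q_{ij}$ be the probability that the labels are unclear. Let $p^-_{ij}$ be the probability that they are not unclear and $\sigma_i>\sigma_j$. Then $p^-_{ij}\le p_{ij}\le p^-_{ij}+q_{ij}$. Since $H$ lies entirely before $H'$, Lemma C.2 applies to both $p^-$ and $q$.

We first bound $\sum q_{ij}$ over all blocks. A remote paper is displaced by at least $L^2w/2$, and it has at most $2Lw$ partners at scale $w$. By (4), remote labels contribute at most $8F/L$.

If two non-remote labels intersect, then $|\sigma_i-\sigma_j|<3w$. Since $j-i>(L-1)w$, one of the two papers is displaced by at least $Lw/4$. By the neighbor count (2), given the position of that paper, the expected number of others within $3w$ places is at most $6w$. By (4), intersecting labels contribute at most $48F/L$. Altogether,
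$$\sum q_{ij}\le56F/L.$$

For a pair in a block, using $W_{ij}=\rho+D_{ij}$,
$$Y_{ij}p_{ij}\ge(\lambda W_{ij}+N_{ij})p^-_{ij}-W_{ij}q_{ij}\ge\lambda\rho p_{ij}-2\rho q_{ij}+(\lambda D_{ij}+N_{ij})p^-_{ij}-D_{ij}q_{ij}.$$
For a near pair, $Y_{ij}p_{ij}\ge\lambda\rho p_{ij}-\rho-W_{ij}$. By (4), $\sum_{\rm blocks}w\alpha\le4LF$. Summing over all pairs and applying (3) and Lemma C.2 gives
$$\lambda\rho K\le1+2M+\sum_{\rm near}(\rho+W_{ij})+\Big(\frac{112}L+O(L^5\theta)\Big)\rho F+O(L^4)\sum_{\rm blocks}X.$$
For small $c_1$, the coefficient of $\rho F$ is at most $\lambda/4$. Now use $F\le2K$. ∎

### C.2 The expected excess

**Lemma C.4.** *With $T_w$, $s$ and $a$ as in (F5),*
$$\sum_{w=1,2,4,\dots}\mathbb E(|T_w|-aw)_+\le2s^2/a.$$

*Proof.* For integers $t\ge1$, let $\phi(t)=\mathbb E(|T_t|/t-a)_+$. A sample mean is the average of its leave-one-out means, so $\phi$ is nonincreasing by Jensen's inequality. Hence $\sum_{w=1,2,4,\dots}w\phi(w)\le2\sum_{t\ge1}\phi(t)$. Apply (F5) to $T$ and to $-T$. ∎

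Consider a sum of at most $w$ values drawn without replacement from a population of mean zero. By (F1) and Jensen's inequality, the expected amount by which its absolute value exceeds $aw$ is at most $\mathbb E(|T_w|-aw)_+$, where the steps of $T$ are uniform draws from that population. So Lemma C.4 also bounds such sums.

**Lemma C.5.** *If $\mu\le\delta/2$, then $\mathbb E\sum_{\rm blocks}X(D)=O(Lnm\chi/\delta)$.*

*Proof.* We start with the row and column sums. Condition on the element $u$ that has rank $i$. In a block involving $i$, the opposite cell is a uniform sample from $[n]\setminus\{u\}$. On this population, row $u$ of $D$ has mean zero and variance at most $\sum_vW_{uv}^2/(n-1)$. Rank $i$ is involved in at most $2L$ blocks per scale. By Lemma C.4, the total contribution is at most $4L\|W\|_F^2/(\delta m)=4Lnm\chi/\delta$.

For the terms $\Psi$, we need a sampling inequality. Let $Z$ have row set $R$ and column set $[n]$. Let $U\subseteq[n]$ have size at least $n/2$, and let $S$ be a uniformly random subset of $U$ of a fixed size at most $w$. Put $\eta=2w/n$. We claim that
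$$\mathbb E\,\Psi_{a,b}(Z_{R\times S})\le\eta\,\Psi_{a/(2\eta),\,b}(Z)+\sum_{u\in R}\mathbb E\big(4|T_{u,w}|-a/2\big)_+ , \tag{5}$$
where $T_{u,w}$ is a sum of $w$ independent uniformly chosen entries of row $u$, each with a random sign.

To see this, let $\psi(z)=(|z|-b)_+$, so that
$$\Psi_{a,b}(Z_{R\times S})=\max_x\Big[\sum_{v\in S}\psi\big((Z^\top x)_v\big)-a\|x\|_1\Big].$$
By (F1) and $\psi\ge0$, we may replace $S$ by $w$ independent uniform draws $v_1,\dots,v_w$ from $U$. Split the sum into its mean and its fluctuation, and give half of the penalty to each. The mean is at most $\eta\sum_{v\in[n]}\psi((Z^\top x)_v)$, which yields the first term of (5). By (F2) and (F3), the fluctuation contributes at most
$$\mathbb E\max_x\Big[2\sum_t\epsilon_t(Z^\top x)_{v_t}-\frac a2\|x\|_1\Big]=\sum_{u\in R}\mathbb E\Big(2\Big|\sum_t\epsilon_tZ_{uv_t}\Big|-\frac a2\Big)_+ .$$
Now keep each signed draw with probability $|U|/n$, and otherwise replace it by a uniform draw from $[n]\setminus U$ with a fresh sign. The new sum is distributed as $T_{u,w}$, and its conditional mean is $|U|/n\ge1/2$ times the old sum. Jensen's inequality gives (5).

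Define $T_{u,w}$ from the matrix $D$, and let $\zeta_w=\sum_{u\in[n]}\mathbb E(4|T_{u,w}|-\tau/2)_+$. Apply (5) to the elements with ranks in $I'$, conditioned on those with ranks in $I$. Then transpose, and apply (5) to the elements with ranks in $I$. This gives
$$\mathbb E\,\Psi_{\tau,\tau}(D_{I\times I'})\le\eta\,\mathbb E\,\Psi_{\tau/(2\eta),\,\tau}(D_{I\times[n]})+\frac wn\zeta_w\le\eta^2\,\Psi_{\tau/(2\eta),\,\tau/(2\eta)}(D)+\frac{3w}n\zeta_w .$$
We have $x^\top Dy\le\frac{\mu m}2(\|x\|_1+\|y\|_1)$ and $\tau/(2\eta)\ge\delta m/4\ge\mu m/2$. So the last $\Psi$ vanishes. There are at most $Ln/w$ blocks at scale $w$. By Lemma C.4, the total is at most
$$3L\sum_w\zeta_w=O\big(L\|D\|_F^2/(\delta\rho n)\big)=O(Lnm\chi/\delta).\qquad∎$$

**Lemma C.6.** *We have $\mathbb E\sum_{\rm blocks}X(N)=O(Ln/\delta+n/\delta^3)$.*

*Proof.* Fix a block and condition on $\pi_0$. Let $c_b$ and $c'_b$ be the numbers of papers of $S_b$ with ranks in $I$ and in $I'$. Let $Z^b$ be the $I\times I'$ matrix of comparisons in report $b$. Its entries are $\pm1$ on a $c_b\times c'_b$ submatrix and $0$ elsewhere. The $Z^b$ are independent, and $N_{I\times I'}=\sum_b(Z^b-\mathbb EZ^b)$.

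Let the $g_b$ be independent standard Gaussians. By (F2), Jensen's inequality and $\mathbb E|g_b|=\sqrt{2/\pi}$,
$$\mathbb E\,\Psi_{\tau,\tau}(N_{I\times I'})\le\mathbb E\max_{x,y}\Big[\sqrt{2\pi}\sum_bg_b\,x^\top Z^by-\tau\|x\|_1-\tau\|y\|_1\Big].$$
By Cauchy–Schwarz,
$$(x^\top Z^by-\tilde x^\top Z^b\tilde y)^2\le2c'_b\|(Z^b)^\top(x-\tilde x)\|_2^2+2c_b\|Z^b(y-\tilde y)\|_2^2 .$$
So, given the reports, (F4) lets us replace $\sum_bg_b\,x^\top Z^by$ by $\langle\xi,x\rangle+\langle\xi',y\rangle$. Here
$$\xi=\sum_b\sqrt{2c'_b}\,Z^b\mathbf g_b,\qquad\xi'=\sum_b\sqrt{2c_b}\,(Z^b)^\top\mathbf g'_b,$$
and $\mathbf g_b,\mathbf g'_b$ are independent standard Gaussian vectors. The maximum now separates over the coordinates.

Put $G_i=\sum_{b:\,i\in S_b}g_bc'_b$ for $i\in I$, and $G_j=\sum_{b:\,j\in S_b}g_bc_b$ for $j\in I'$. Each coordinate of $\xi$ or $\xi'$ is a centered Gaussian with at most twice the variance of the corresponding $G_i$. Since $2\sqrt\pi<4$,
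$$\mathbb E\,\Psi_{\tau,\tau}(N_{I\times I'})\le\sum_{i\in I\cup I'}\mathbb E(4|G_i|-\tau)_+ .$$
The row-sum part of $X(N)$ is the same maximum with $y$ fixed to the all-ones vector and not penalized. The term $\langle\xi',y\rangle$ then has mean zero, so the same argument bounds this part by the sum over $I$. Columns are symmetric. Therefore
$$\mathbb EX(N)\le2\sum_{i\in I\cup I'}\mathbb E(4|G_i|-\tau)_+ .$$

We now average over $\pi_0$. Condition on the $g_b$ and on the element $u$ that has rank $i$. Then $G_i$ is the sum of the numbers $\gamma_v=\sum_{b:\,u,v\in S_b}g_b$ over a uniform sample of at most $w$ elements $v\ne u$. The population mean is $\rho\bar g$, where $\bar g\sim\mathcal N(0,1/k)$ is the average of $g_b$ over the bundles containing $u$. Thus
$$(4|G_i|-\tau)_+\le\Big(4\Big|\sum_{v\text{ sampled}}(\gamma_v-\rho\bar g)\Big|-\frac\tau2\Big)_++\rho w\Big(4|\bar g|-\frac\delta2\Big)_+ .$$

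We sum this over the blocks involving $i$, of which there are at most $2L$ per scale. Since $\mathbb E\sum_v\gamma_v^2=m$, Lemma C.4 bounds the expected sum of the first terms by $O(L/\delta)$. For the second terms,
$$\mathbb E(4|\bar g|-\delta/2)_+\le\frac{\mathbb E(4\bar g)^4}{(\delta/2)^3}=O(\delta^{-3}k^{-2}),\qquad2L\sum_{w<n/L}\rho w\le4\rho n=O(k^2).$$
Summing over the $n$ ranks completes the proof. ∎

### C.3 Conclusion

There are at most $Ln$ near pairs, and $\mathbb EW_{ij}=\rho$ for each of them. By (1), they contribute at most $2Ln\rho\le2Lnm\chi$ to the expectation in Lemma C.3. Also $n\le nm\chi$. So Lemmas C.3, C.5 and C.6 give
$$\mathbb EK\le\frac2{\lambda\rho}\big(O_\lambda(nm\chi)+2\,\mathbb EM\big).$$
By Lemma C.1 and $\rho=m/(n-1)$, the error is at most
$$\frac{16\,\mathbb EK}{n(n-1)}=O_\lambda(\chi)+O\Big(\frac{\mathbb EM}{\lambda nk^2}\Big).\qquad∎$$
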